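# The Price of Isometric Decoding in Blind Compression of Pure States under Trace Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum autoencoder (QAE) compresses one copy of an unknown pure $n$-qubit state to $k$ qubits and then reconstructs it. Under average infidelity, Cha, Park and Lee showed that $k$ encoder ancillas and $n$ decoder ancillas attain the optimum, and they found isometric decoders numerically almost as good. Under average trace distance they obtained only a square-root guarantee. We study how far their conclusions extend to this loss.

For all $n>k\ge1$, we prove that the worst-case ratio between the error of the best isometric decoder and the optimal error is $\Theta(2^{k/2})$. One extra decoder ancilla already produces this separation. The upper bound comes from a converse that is linear in the error: a source that can be blindly compressed to $k$ qubits with error $\varepsilon$ lies within mean distance $2\varepsilon$ of a subspace of dimension $2^{k+1}$. We also show that attaining the exact optimum can require $2n-k$ decoder ancillas. The counts $(k,n)$ nevertheless come within a factor $4$ of the optimum whenever $n\ge2k+1$.

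## 1 Introduction

The standard way to compress a quantum source is to keep a subspace that carries most of its weight [Jozsa and Schumacher, 1994; Schumacher, 1995]. The decoder is then an isometry, which puts the subspace back in its original position. Conventional quantum autoencoders learn this kind of scheme from data [Romero et al., 2017].

General decoders are noisy channels, and they need more ancilla qubits. Barnum et al. [1996] asked whether they add any power once the encoder is optimized. Cha, Park and Lee [2026] showed that they do, for blind single-copy compression under infidelity. They also proved that $k$ encoder ancillas and $n$ decoder ancillas always suffice. The advantage over isometric decoders was tiny in all their experiments, including those scored by trace distance.

Trace distance bounds the error in every measurement probability computed from the reconstructed state. It is not linear in the channels, so the argument behind the counts $(k,n)$ does not apply to it. If the optimal trace-distance error is $\varepsilon$, the known guarantees are $\sqrt\varepsilon$ for the counts $(k,n)$ and $\sqrt{2\varepsilon}$ for isometric decoders [Cha et al., 2026, Appendix L]. These bounds leave open whether the first architecture is exactly optimal, and whether the second can be much worse than optimal.

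We answer both questions for pure-state sources under average trace distance.

For isometric decoders, we find the worst-case loss up to a constant. We construct a source on which a decoder that shifts the latent state left or right at random has error $O(4^{-k})$, while every isometric decoder has error $\Omega(2^{-3k/2})$. We then prove that a ratio of order $2^{k/2}$ is the largest possible. The same proof shows that a conventional QAE with $k+1$ latent qubits is within a factor $4/\sqrt3$ of every scheme with $k$ latent qubits.

For the counts $(k,n)$, exact optimality fails on some source for every $n>k\ge1$. When $n\ge2k+1$, however, the guarantee $\sqrt\varepsilon$ can be replaced by $4\varepsilon$.

## 2 Preliminaries and prior work

Throughout, $n>k\ge1$, $d=2^n$ and $m=2^k$. A *source* is a probability distribution $\mu$ on unit vectors $\psi\in\mathbb C^d$. A blind scheme consists of two completely positive trace-preserving (CPTP) maps: an encoder $\mathcal E$ from $\mathbb C^d$ to $\mathbb C^m$ and a decoder $\mathcal D$ from $\mathbb C^m$ to $\mathbb C^d$. The two sides share no randomness or entanglement.

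We write $\rho_\psi=\mathcal D\circ\mathcal E(\psi\psi^\dagger)$ for the output and $\langle\psi,\rho_\psi\psi\rangle$ for its fidelity. Schatten norms are $\|\cdot\|_p$, singular values are $s_1\ge s_2\ge\cdots$, and
$$T(\rho,\psi)=\tfrac12\|\rho-\psi\psi^\dagger\|_1 .$$

**Prior architectures.** In an $(n,k,n_B,n_E)$-QAE [Cha et al., 2026], the encoder and decoder append $n_B$ and $n_E$ clean qubits respectively, apply a unitary, and discard the surplus qubits. By Stinespring dilation, this realizes exactly the pairs with
$$\operatorname{rank}_{\rm Kraus}\mathcal E\le2^{\,n+n_B-k},\qquad \operatorname{rank}_{\rm Kraus}\mathcal D\le2^{\,k+n_E-n}.\tag{1}$$
The count $n_E=n-k$ gives the isometric decoders. The *conventional* QAE is $(n,k,0,n-k)$.

**Prior bounds.** Let $\eta_m$ be the weight of $\mathbb E\,\psi\psi^\dagger$ outside its $m$ largest eigenvalues. Every scheme has average fidelity
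$$F\le1-\eta_m\tag{2}$$
[Hayashi, 2002, Section V; Cha et al., 2026, Appendix H]. Keeping the leading eigenspace gives infidelity at most $2\eta_m$. Under infidelity, isometric decoders therefore lose at most a factor $2$. Under entanglement fidelity they are exactly optimal [Farber and Gour, 2026]. Trace-distance lower bounds are also known for mixed-state ensembles at constant error [Hadiashar and Nayak, 2020], which is a different regime from ours.

**Prior techniques.** Random mixing can cancel coherent errors and reduce trace distance quadratically. This idea is due to Campbell [2016] and Hastings [2016] for gates. It was developed for known target states by Akibue et al. [2024] and Harrow et al. [2025]. Our examples use this cancellation when the state is unknown to both parties. The sine profile in the main example is familiar from optimal quantum clocks [Bužek et al., 1999].

Our converse, like that of Farber and Gour, applies von Neumann's trace inequality to a contraction whose size is limited by the bottleneck. Here it is applied to a matrix of reconstructed amplitudes, which gives a bound linear in the trace distance.

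## 3 Main results

**Overview.** We first separate isometric from general decoders and prove a matching converse. We then show that the counts $(k,n)$ are not exactly universal, and give conditions under which they are universal up to a constant. Complete proofs are in the appendices.

**Definition 3.1.** The *loss* of a scheme is $L_\mu(\mathcal E,\mathcal D)=\mathbb E_{\psi\sim\mu}T(\rho_\psi,\psi)$. For a fixed source we write:

- $L^\star$ for the minimum loss over all CPTP pairs through $\mathbb C^m$;
- $L(n,k,n_B,n_E)$ for the minimum loss over QAEs of that type;
- $L_{\rm iso}(M)$ for the minimum loss with latent dimension $M$, an arbitrary CPTP encoder and an isometric decoder.

The *width* of the source is its mean distance from the best subspace,
$$W(M)=\min_{\operatorname{rank}P=M}\mathbb E\,\|(I-P)\psi\|,$$
where $P$ ranges over orthogonal projectors.

Width determines the isometric loss up to a constant.

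**Lemma 3.2.** *For every source and $1\le M\le d$,*
$$W(M)\le L_{\rm iso}(M)\le\tfrac2{\sqrt3}W(M).$$
*If $M$ is a power of two, a conventional QAE achieves the upper bound.*

*Proof.* See Appendix A.

Our first theorem compares decoders of Kraus rank one and two, the ranks compared numerically in Table 6 of Cha et al. [2026].

**Theorem 3.3 (Separation with one extra ancilla).** *For every $n>k\ge1$ there is a source with*
$$L(n,k,0,n-k+1)\le\frac{\pi^2}{(m+1)^2},\qquad L_{\rm iso}(m)\ge\frac1{2(m+1)^{3/2}} .$$
*Moreover, for every integer $1\le j\le m/2$ there is a source with $L_{\rm iso}(m+j)>0$ and*
$$L_{\rm iso}(m+j)\ge\tfrac1{56}\sqrt{m/j}\;L(n,k,0,n-k+1).$$

*Proof sketch.* The source is $\sum_{t=0}^{m+1}f_te^{it\theta}|t\rangle$ with a uniform phase $\theta$ and a sine profile $f$. The encoder keeps the $m$ interior coordinates. The decoder shifts them one step left or right at random, which restores the two lost end amplitudes with the correct phases. A Fourier argument shows that every $m$-dimensional subspace misses an amplitude of order $m^{-3/2}$ on average. See Appendix B.

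Inequality (2) places a source with loss $\varepsilon$ within mean distance $\sqrt\varepsilon$ of an $m$-dimensional subspace. The next theorem makes the dependence on $\varepsilon$ linear.

**Theorem 3.4 (Linear converse).** *For every source and every integer $1\le j\le d-m$,*
$$W(m)\le(1+2\sqrt m)\,L^\star,\qquad W(m+j)\le\bigl(1+\sqrt{m/j}\bigr)L^\star .$$

*Proof sketch.* Form the matrix whose columns are the vectors $\rho_\psi\psi$, suitably weighted. It is close to the matrix of source vectors. Pulling its polar factor back through the channel gives a contraction with squared Hilbert–Schmidt norm at most $m$. This forces the sum of the singular values beyond the $m$th to be small. See Appendix C.

Combining the last three statements gives the sharp order of the ratio.

**Corollary 3.5 (Sharp price of isometric decoding).** *For every $n>k\ge1$ and $1\le j\le m/2$, with suprema over sources having $L^\star>0$,*
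$$\frac{\sqrt m}{20}\le\sup_\mu\frac{L_{\rm iso}(m)}{L^\star}\le4\sqrt m,\qquad \frac1{56}\sqrt{\frac mj}\le\sup_\mu\frac{L_{\rm iso}(m+j)}{L^\star}\le2\sqrt{\frac mj}.$$

Taking $j=m$ in Theorem 3.4 removes the dependence on dimension.

**Corollary 3.6 (One more latent qubit).** *Every source satisfies $W(2m)\le2L^\star$. Some conventional QAE with $k+1$ latent qubits has loss at most $\frac4{\sqrt3}L^\star$.*

The separation also persists as the error tends to zero at fixed $k$.

**Proposition 3.7 (Small errors).** *For every $n>k\ge1$ and $0<\varepsilon\le2(m+1)^{-3/2}$, there is a source of $m+1$ states with*
$$L^\star\le\varepsilon,\qquad L_{\rm iso}(m)\ge\sqrt{(m+1)/20}\;\varepsilon .$$
*At the largest allowed $\varepsilon$, this gives $L_{\rm iso}(m)\ge\frac14\varepsilon^{2/3}$. Hence no dimension-free bound $L_{\rm iso}(m)\le C(L^\star)^\kappa$ holds with $\kappa>2/3$.*

*Proof.* See Appendix B.3.

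We now turn to the architecture $(n,k,k,n)$, which attains the infidelity optimum on every source.

**Theorem 3.8 (Failure of exact universality).** *For every $n>k\ge1$ there is a source on which every QAE attaining $L^\star$ has $n_E\ge2n-k$. In particular, $L(n,k,k,n)>L^\star$ on this source.*

*Proof sketch.* Frequent orthogonal states occupy $m-1$ latent dimensions. The last dimension must serve a rare Haar-random state. Trace distance then favors an output of full rank on the remaining $d-m+1$ dimensions. See Appendix D.

**Theorem 3.9 (Universality up to a factor four).** *Let $n_B\ge\max\{1,\,3k-n+1\}$. Every source satisfies*
$$L(n,k,n_B,n)\le4L^\star .$$
*In particular, $L(n,k,k,n)\le4L^\star$ if $n\ge2k+1$, and $L(n,k,1,n)\le4L^\star$ if $n\ge3k$.*

*Proof sketch.* In an optimal scheme, $m$ decoder Kraus operators and $m^2$ encoder Kraus operators carry all but $3L^\star$ of the probability. We drop the others. The decoder's normalization is moved into the encoder, so that the retained branches are unchanged. See Appendix E.

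The linear bounds need a blind encoder, and they need the scheme to be chosen for trace distance.

**Proposition 3.10 (Two quadratic gaps).** *Let $k=1$, $n\ge2$ and $0<\delta\le1/8$.*

1. *There is a source with $L^\star\le32\delta^2$ on which every infidelity-optimal pair has loss at least $\delta/16$.*
2. *There is a source with $W(2)\ge\delta/\sqrt5$ on which a visible encoder, one that is told $\psi$, achieves loss $O(\delta^2)$.*

*Proof.* See Appendix F.

The square-root guarantee of Cha et al. is proved for an infidelity-optimal pair. Part 1 shows that its order cannot be improved for that pair.

**Table 1.** Worst-case ratio to the optimal loss with $k$ latent qubits.

| Architecture | Infidelity (prior work) | Trace distance (this work) |
|---|---|---|
| Conventional QAE | at most $2$ | $\Theta(2^{k/2})$ |
| Any encoder, isometric decoder | at most $2$ | $\Theta(2^{k/2})$ |
| $(n,k,k,n)$ | $1$ | above $1$; at most $4$ if $n\ge2k+1$ |
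| Conventional QAE, $k+1$ latent qubits | at most $2$ | at most $4/\sqrt3$ |

## 4 Discussion

**Why infidelity hides the gap.** On the first source of Theorem 3.3, a conventional QAE has infidelity $O(m^{-3})$. The random-shift decoder has infidelity $\Theta(m^{-2})$ (Remark B.3). The two losses thus rank these schemes in opposite orders, by factors that grow with $m$.

**Limitations.** The results concern pure states, one copy and average loss. The lower bounds are worst-case statements, and we make no claim about typical data. The constants are not optimized, so the lower bounds in Corollary 3.5 are informative only for large $m$. For $n\le2k$, our bound on $L(n,k,k,n)/L^\star$ is only the factor $4\sqrt m$ inherited from the conventional QAE.

## 5 Conclusion

Under average trace distance, isometric decoding costs a factor $\Theta(2^{k/2})$ in the worst case. One more latent qubit reduces this to a constant. So does a decoder with $n$ ancillas, when the encoder is wide enough.

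Two questions remain open. The best dimension-free exponent in $L_{\rm iso}(m)\le C(L^\star)^\kappa$ lies between $1/2$ and $2/3$. We also do not know whether decoders of bounded Kraus rank always come within a constant of $L^\star$.

## A Basic estimates and the proof of Lemma 3.2

**Lemma A.1.** *Let $\rho$ be a state and $\psi$ a unit vector.*

1. $T(\rho,\psi)\ge\|\psi-\rho\psi\|\ge1-\langle\psi,\rho\psi\rangle$.
2. *If $\rho\ge X$, then $T(\rho,\psi)\le\lambda_{\max}(\psi\psi^\dagger-X)$, with equality for $X=\rho$.*

*Proof.* The operator $\psi\psi^\dagger-\rho$ is traceless. It is negative semidefinite on $\psi^\perp$, so it has at most one positive eigenvalue. Hence
$$T(\rho,\psi)=\lambda_{\max}(\psi\psi^\dagger-\rho)=\|\psi\psi^\dagger-\rho\|_\infty .$$
Applying the operator to $\psi$ gives part 1. Monotonicity of $\lambda_{\max}$ gives part 2. ∎

*Proof of Lemma 3.2.* The outputs of an isometric decoder are supported on a fixed projector $P$ of rank $M$. By Lemma A.1,
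$$T(\rho_\psi,\psi)\ge\|\psi-\rho_\psi\psi\|\ge\|(I-P)\psi\| .$$
This proves the lower bound.

Conversely, write a given projector as $P=VV^\dagger$ with $V:\mathbb C^M\to\mathbb C^d$ an isometry. Decode with $V$, and use any encoder having $V^\dagger$ as one of its Kraus operators. If $M$ is a power of two, extend $V^\dagger$ to a $d\times d$ unitary and cut it into $d/M$ blocks of rows. This gives a conventional encoder.

The output satisfies $\rho_\psi\ge P\psi\psi^\dagger P$. Put $\delta=\|(I-P)\psi\|$. In an orthonormal basis along $P\psi$ and $(I-P)\psi$,
$$\psi\psi^\dagger-P\psi\psi^\dagger P=\begin{pmatrix}0&\delta\sqrt{1-\delta^2}\\ \delta\sqrt{1-\delta^2}&\delta^2\end{pmatrix}.$$
Its largest eigenvalue is $\delta\bigl(\delta/2+\sqrt{1-3\delta^2/4}\bigr)$, which is at most $2\delta/\sqrt3$ by Cauchy–Schwarz. Lemma A.1 finishes the proof. ∎

## B Phase sources and the lower bounds

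### B.1 Two lemmas

Let $G$ be $\mathbb Z$ or $\mathbb Z_N$. Let $\theta$ be uniform on $[0,2\pi)$ in the first case, and uniform on the $N$ multiples of $2\pi/N$ in the second. Take a finite set $X\subseteq G$ and a unit vector $f$ that is positive on $X$ and zero elsewhere. Its *phase source* is
$$\psi_\theta=\sum_{t\in X}f_te^{it\theta}|t\rangle,$$
where the $|t\rangle$ are orthonormal vectors in $\mathbb C^d$.

**Lemma B.1 (Random-shift decoding).** *Let $J\subseteq X$, and let $\nu$ be a probability distribution on $G$ with $J+\operatorname{supp}\nu\subseteq X$. Suppose that*
$$\nu*(f\mathbf 1_J)=\lambda f,\qquad 0<\lambda\le1 .$$
*Use any encoder that has the restriction $P_J:\mathbb C^d\to\mathbb C^J$ as a Kraus operator. Decode by applying $S_s:|t\rangle\mapsto|t+s\rangle$ with probability $\nu_s$. Then $T(\rho_{\psi_\theta},\psi_\theta)\le1-\lambda^2$ for every $\theta$.*

*Proof.* Each $S_s$ is an isometry on $\mathbb C^J$, so the decoder is a channel. Put $v_s=e^{is\theta}S_sP_J\psi_\theta$. The hypothesis says that $\sum_s\nu_sv_s=\lambda\psi_\theta$. By Cauchy–Schwarz,
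$$\rho_{\psi_\theta}\ge\sum_s\nu_sv_sv_s^\dagger\ge\lambda^2\psi_\theta\psi_\theta^\dagger .$$
Now apply Lemma A.1. ∎

The phases $e^{is\theta}$ appear only in the analysis. The decoder does not need to know $\theta$.

**Lemma B.2 (Fourier bound).** *Let $Q$ be an orthogonal projector and $w=\mathbb E_\theta\|Q\psi_\theta\|$. Let $\Pi_X$ project onto the span of the $|t\rangle$, $t\in X$. Then*
$$\operatorname{Tr}(Q\Pi_X)\le\sum_{t\in X}\min\{1,\,w^2/f_t^2\}.$$

*Proof.* We have $f_tQ|t\rangle=\mathbb E_\theta\,e^{-it\theta}Q\psi_\theta$, so $\|Q|t\rangle\|\le w/f_t$. Also $\|Q|t\rangle\|\le1$. Square and sum over $t$. ∎

### B.2 Proof of Theorem 3.3

**Step 1: one block.** Let $\ell\ge2$ and $N=\ell+1$. Take $G=\mathbb Z$, $X=\{0,\dots,N\}$ and $J=\{1,\dots,\ell\}$. Define
$$g_t=\sin\frac{\pi t}N\quad(t\in J),\qquad g_0=g_N=\frac12\tan\frac\pi N,\qquad f=\frac g{\|g\|}.$$
Let $\nu$ be uniform on $\{-1,+1\}$ and let $\lambda=\cos(\pi/N)$.

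On $J$, the identity $\nu*(g\mathbf 1_J)=\lambda g$ is the sine addition formula. At $t=0$ and $t=N$, both sides equal $\frac12\sin(\pi/N)$. Lemma B.1 therefore gives error at most
$$\sin^2(\pi/N)\le\pi^2/N^2.\tag{3}$$

**Step 2: distance of a block from a subspace.** Since $N\ge3$,
$$\|g\|^2=\frac N2+\frac12\tan^2\frac\pi N\le N .$$
Put $r_t=\min\{t,N-t\}$. If $r_t\ge1$, then $g_t\ge2r_t/N$. If $r_t=0$, then $g_t\ge\pi/(2N)$. In both cases $f_t\ge(r_t+1)N^{-3/2}$.

Each value of $r_t$ occurs at most twice. Lemma B.2 then gives, for every projector $Q$,
$$\operatorname{Tr}(Q\Pi_X)\le2\sum_{i\ge1}\min\Bigl\{1,\frac{w^2N^3}{i^2}\Bigr\}\le2\int_0^\infty\min\Bigl\{1,\frac{w^2N^3}{y^2}\Bigr\}dy=4N^{3/2}w.\tag{4}$$

**Step 3: several blocks.** Let $b\le m/2$ be a power of two and put $\ell=m/b$. Place $b$ copies of the block in orthogonal subspaces. They span $m+2b\le d$ dimensions. The source chooses a block uniformly and emits its phase state.

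The copies of $J$ span exactly $m$ dimensions, so a conventional encoder can have the restriction to them as a Kraus operator. The decoder applies the same random shift in all blocks and has two Kraus operators. By (1) and (3),
$$L(n,k,0,n-k+1)\le\pi^2/N^2 .$$

Let $P$ have rank $m+j$, put $Q=I-P$, and let $\Pi$ project onto the span of all blocks. Then $\operatorname{Tr}(Q\Pi)\ge2b-j$. Summing (4) over the blocks and using Lemma 3.2 gives
$$L_{\rm iso}(m+j)\ge W(m+j)\ge\frac{2b-j}{4bN^{3/2}} .$$

The choice $b=1$, $j=0$ proves the first claim. For $1\le j\le m/2$, let $b$ be the least power of two with $b\ge j$. Then $b\le m/2$ and $N>m/(2j)$. The ratio of the two bounds is at least
$$\frac{\sqrt N}{4\pi^2}\ge\frac1{56}\sqrt{m/j}.\qquad∎$$

**Remark B.3.** Take $b=1$. The weight outside $J$ is $2f_0^2=\Theta(m^{-3})$, so keeping $J$ with an isometric decoder gives infidelity $O(m^{-3})$. For the random shift, reflection symmetry gives $\langle\psi_\theta,v_1\rangle=\langle\psi_\theta,v_{-1}\rangle=\lambda$. Its fidelity lies between $\lambda^2$ and $\lambda^2+2f_0^2$, so its infidelity is $\Theta(m^{-2})$.

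### B.3 Proof of Proposition 3.7

Let $N=m+1$ and $p=N\varepsilon/2$, so that $p\le N^{-1/2}$. Take $X=G=\mathbb Z_N$ and $J=G\setminus\{0\}$. Let $\nu$ choose the zero shift with probability $1-p$ and a uniform shift with probability $p$.

The function $\nu*\mathbf 1_J$ equals $1-p/N$ on $J$ and $pm/N$ at $0$. Hence Lemma B.1 applies with $\lambda=1-p/N$ and $f=g/\|g\|$, where
$$g_t=1\quad(t\in J),\qquad g_0=\frac{pm}{N-p}\in[p/2,\,p].$$
It gives $L^\star\le2p/N=\varepsilon$.

Since $\|g\|^2\le N$, we have
$$\sum_tf_t^{-2}\le4N/p^2+N^2\le5N/p^2 .$$
If $P$ has rank $m$ and $Q=I-P$, then $\operatorname{Tr}(Q\Pi_X)\ge1$. Lemmas B.2 and 3.2 give
$$L_{\rm iso}(m)\ge\frac p{\sqrt{5N}}=\sqrt{\frac N{20}}\;\varepsilon .$$
For $\varepsilon=2N^{-3/2}$, the right side is $1/(\sqrt5N)\ge\varepsilon^{2/3}/4$. Letting $k\to\infty$ excludes every exponent $\kappa>2/3$. ∎

## C The linear converse

Put $C_0=1+2\sqrt m$, and $C_j=1+\sqrt{m/j}$ for $j\ge1$.

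**Proposition C.1 (Weighted form).** *Let $\Phi=\mathcal D\circ\mathcal E$ be a scheme through $\mathbb C^m$. Take unit vectors $\psi_1,\dots,\psi_N$ and weights $w_x>0$, and put $T_x=T(\Phi(\psi_x\psi_x^\dagger),\psi_x)$. For every $0\le j\le d-m$ there is a projector $P$ of rank $m+j$ with*
$$\sum_xw_x\|(I-P)\psi_x\|^2\le C_j^2\sum_xw_xT_x^2 .$$

*Proof.* Write $\rho_x=\Phi(\psi_x\psi_x^\dagger)$ and $\Delta^2=\sum_xw_xT_x^2$. Let $\Psi$ and $Y$ be the $d\times N$ matrices with columns $\sqrt{w_x}\,\psi_x$ and $\sqrt{w_x}\,\rho_x\psi_x$. Lemma A.1 gives
$$\|\Psi-Y\|_2\le\Delta.\tag{5}$$
Let $s_i$ be the singular values of $Y$, padded with zeros.

**Step 1: pull back the polar factor.** Choose a $d\times N$ matrix $U$ with $UU^\dagger\le I$ and $\operatorname{Tr}U^\dagger Y=\sum_is_i$. Call its columns $u_x$. For Kraus operators $A_l$ of $\Phi$, define
$$a_{xl}=\langle\psi_x,A_l\psi_x\rangle,\qquad z_x=\sum_la_{xl}A_l^\dagger u_x .$$
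Let $Z$ have columns $z_x$. Since $\rho_x\psi_x=\sum_l\overline{a_{xl}}A_l\psi_x$, we have $\langle z_x,\psi_x\rangle=\langle u_x,\rho_x\psi_x\rangle$. Thus
$$\operatorname{Tr}Z^\dagger\Psi=\sum_is_i.\tag{6}$$

**Step 2: bound $Z$.** We have $\sum_l|a_{xl}|^2=\langle\psi_x,\rho_x\psi_x\rangle\le1$. Cauchy–Schwarz therefore gives
$$z_xz_x^\dagger\le\sum_lA_l^\dagger u_xu_x^\dagger A_l=\mathcal E^*\mathcal D^*(u_xu_x^\dagger).$$
The adjoint maps $\mathcal E^*$ and $\mathcal D^*$ are positive and unital. Summing over $x$ shows that $ZZ^\dagger\le I$.

The same inequality gives
$$\|z_x\|^2\le\|\mathcal D^*(u_xu_x^\dagger)\|_\infty\le\operatorname{Tr}\mathcal D^*(u_xu_x^\dagger).$$
Summing again yields $\|Z\|_2^2\le\operatorname{Tr}\mathcal D^*(I)=m$. So the singular values $\zeta_i$ of $Z$ satisfy
$$\zeta_i\le1,\qquad\sum_i\zeta_i^2\le m.\tag{7}$$

**Step 3: bound the sum of the small singular values.** Von Neumann's trace inequality states that $|\operatorname{Tr}Z^\dagger Y|\le\sum_i\zeta_is_i$. Together with (5)–(7) and $\zeta_i\le(1+\zeta_i^2)/2$, it gives
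$$\sum_is_i\le\sum_i\zeta_is_i+\sqrt m\,\Delta\le\frac12\sum_is_i+\frac12\sum_i\zeta_i^2s_i+\sqrt m\,\Delta .$$
By (7), $\sum_i\zeta_i^2s_i\le\sum_{i\le m}s_i$. Therefore
$$\sum_{i>m}s_i\le2\sqrt m\,\Delta.\tag{8}$$

**Step 4: truncate.** Let $P$ project onto the first $m+j$ left singular vectors of $Y$. By (5),
$$\|(I-P)\Psi\|_2\le\Delta+\Bigl(\sum_{i>m+j}s_i^2\Bigr)^{1/2}.$$
For $j=0$, inequality (8) bounds the last term by $2\sqrt m\,\Delta$.

For $j\ge1$ we use a standard estimate from sparse approximation [Foucart and Rauhut, 2013, Chapter 2]. Put $\alpha=\sum_{m<i\le m+j}s_i$ and $\beta=\sum_{i>m+j}s_i$. Each term of $\beta$ is at most $\alpha/j$, so
$$\sum_{i>m+j}s_i^2\le\frac{\alpha\beta}j\le\frac{(\alpha+\beta)^2}{4j}\le\frac mj\Delta^2 .$$
In both cases $\|(I-P)\Psi\|_2\le C_j\Delta$. ∎

*Proof of Theorem 3.4.* Fix a scheme with loss $\varepsilon$. Suppose first that $\mu$ has finite support, with probabilities $p_x>0$. For $t>0$, apply Proposition C.1 with $w_x=p_x/(T_x+t)$, as in reweighted least squares. Then $\sum_xw_xT_x^2\le\varepsilon$, and Cauchy–Schwarz gives
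$$\sum_xp_x\|(I-P)\psi_x\|\le\Bigl(\sum_xw_x\|(I-P)\psi_x\|^2\Bigr)^{1/2}\Bigl(\sum_xp_x(T_x+t)\Bigr)^{1/2}\le C_j\sqrt{\varepsilon(\varepsilon+t)} .$$
Letting $t\to0$ proves $W(m+j)\le C_j\varepsilon$.

For a general source, round each vector to a finite net of the unit sphere. The functions $\|(I-P)\psi\|$ and $T(\rho_\psi,\psi)$ are $2$-Lipschitz in $\psi$, uniformly in $P$ and in the scheme. The inequality therefore passes to the limit as the net is refined. ∎

## D Proof of Theorem 3.8

Let $\mu_A$ be uniform on orthonormal vectors $|1\rangle,\dots,|m-1\rangle$. Let $R$ project onto their orthogonal complement, which has dimension $q=d-m+1$. Let $\mu_B$ be the Haar distribution on that complement, and set
$$\mu_t=(1-t)\mu_A+t\mu_B .$$

One scheme measures $\{|1\rangle\langle1|,\dots,|m-1\rangle\langle m-1|,R\}$ and sends the outcome. The decoder prepares the corresponding basis state, or $R/q$ for the last outcome. This scheme has loss $t(1-1/q)$. We claim that for small $t>0$, every pair with decoder Kraus rank below $q$ has strictly larger loss.

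Suppose the claim fails along a sequence $t\to0$. The pairs with this rank bound form a compact set. Passing to a limit gives such a pair with
$$L_{\mu_A}=0,\qquad L_{\mu_B}\le1-1/q.\tag{9}$$

Let $D_1,\dots,D_{q-1}$ be Kraus operators of its decoder. For $1\le a<m$, choose a unit vector $v_a$ in the support of $\mathcal E(|a\rangle\langle a|)$. Exact reconstruction forces every $D_lv_a$ to be a multiple of $|a\rangle$. Hence, for $a\ne a'$,
$$\langle v_a,v_{a'}\rangle=\sum_l\langle D_lv_a,D_lv_{a'}\rangle=0 .$$

Complete the $v_a$ to an orthonormal basis of $\mathbb C^m$ with a vector $v$. Then $RD_l=RD_lvv^\dagger$. Consequently $R\rho_\psi R=p_\psi\tau$, where
$$p_\psi=\langle v,\mathcal E(\psi\psi^\dagger)v\rangle\in[0,1],\qquad\tau=R\,\mathcal D(vv^\dagger)R .$$
Here $\operatorname{Tr}\tau\le1$ and $\operatorname{rank}\tau<q$.

For a unit vector $\psi$ in the range of $R$, Lemma A.1 gives
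$$T(\rho_\psi,\psi)\ge\|(I-p_\psi\tau)\psi\|\ge\|(I-\tau)\psi\|\ge1-\langle\psi,\tau\psi\rangle .$$
The right side has mean $1-\operatorname{Tr}\tau/q$. So (9) forces $\operatorname{Tr}\tau=1$ and equality in the last inequality almost everywhere. By continuity, equality holds for every such $\psi$.

Every vector in the range of $R$ is then an eigenvector of $\tau$. Hence $\tau=R/q$, contradicting $\operatorname{rank}\tau<q$. This proves the claim.

For small $t$, every optimal decoder thus has Kraus rank at least $q>d/2$. By (1), this requires $k+n_E-n\ge n$. ∎

## E Proof of Theorem 3.9

We use the theorem of Nielsen and Kempe [2001]: for a separable positive operator, the sum of its $m$ largest eigenvalues is at most the corresponding sum for either marginal. Hayashi [2002] applied it to the output marginal to prove (2). In Step 2 we apply it to the environment marginal.

Let $(\mathcal E,\mathcal D)$ have loss $\varepsilon=L^\star$. By Lemma A.1, its average fidelity satisfies $F\ge1-\varepsilon$.

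**Step 1: truncate the encoder.** By (2), some projector $P$ of rank $m$ satisfies $\mathbb E\|(I-P)\psi\|^2\le\varepsilon$. Let $E_l$ be Kraus operators of $\mathcal E$. The operators $E_lP$ lie in a space of dimension $m^2$. After a unitary change of Kraus representation, we may assume that $E_lP=0$ for $l>m^2$.

Let $\mathcal E_1$ be the completely positive map formed by the first $m^2$ operators. Then
$$\mathbb E\operatorname{Tr}(\mathcal E-\mathcal E_1)(\psi\psi^\dagger)=\mathbb E\sum_{l>m^2}\|E_l(I-P)\psi\|^2\le\varepsilon.\tag{10}$$

**Step 2: truncate the decoder.** Let $V:\mathbb C^m\to\mathbb C^d\otimes H_G$ be a Stinespring isometry of $\mathcal D$, with $\dim H_G\ge m$. Put
$$\Pi=VV^\dagger,\qquad\omega_\psi=V\mathcal E(\psi\psi^\dagger)V^\dagger,\qquad Q_\psi=\psi\psi^\dagger\otimes I .$$
Then $Q_\psi\omega_\psi Q_\psi=\psi\psi^\dagger\otimes\tau_\psi$ for an operator $0\le\tau_\psi\le\operatorname{Tr}_{\mathbb C^d}\omega_\psi$.

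Since $\omega_\psi$ is supported on $\Pi$, Cauchy–Schwarz gives
$$\langle\psi,\rho_\psi\psi\rangle=\operatorname{Tr}\bigl(\omega_\psi^{1/2}\,\Pi Q_\psi\omega_\psi^{1/2}\bigr)\le\bigl(\operatorname{Tr}\Pi Q_\psi\omega_\psi Q_\psi\bigr)^{1/2}.$$
By Jensen's inequality, the separable operator $\Omega=\mathbb E[\psi\psi^\dagger\otimes\tau_\psi]$ satisfies $\operatorname{Tr}\Pi\Omega\ge F^2$.

The projector $\Pi$ has rank $m$. The Nielsen–Kempe theorem therefore yields a projector $R$ of rank $m$ on $H_G$ with
$$\mathbb E\operatorname{Tr}R\tau_\psi\ge F^2\ge1-2\varepsilon .$$
Put $V_1=(I\otimes R)V$ and $\mathcal D_1(\sigma)=\operatorname{Tr}_GV_1\sigma V_1^\dagger$. The map $\mathcal D-\mathcal D_1$ is completely positive, and
$$\mathbb E\operatorname{Tr}(\mathcal D-\mathcal D_1)\mathcal E(\psi\psi^\dagger)\le2\varepsilon.\tag{11}$$

**Step 3: restore trace preservation.** Take a polar decomposition $V_1=V'K$. Here $0\le K\le I$ acts on $\mathbb C^m$, and $V'$ is an isometry into $\mathbb C^d\otimes\operatorname{im}R$. The channel
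$$\mathcal D'(\sigma)=\operatorname{Tr}_GV'\sigma V'^\dagger$$
has Kraus rank at most $m$, and $\mathcal D'(K\sigma K)=\mathcal D_1(\sigma)$.

For the new encoder $\mathcal E'$, start with the operators $KE_l$ for $l\le m^2$. The remainder
$$B=I-\sum_{l\le m^2}E_l^\dagger K^2E_l$$
is positive. Cut $B^{1/2}$ into $d/m$ blocks of $m$ rows and add these blocks as Kraus operators. Then $\mathcal E'$ is a channel of Kraus rank at most
$$m^2+d/m\le2\max\{m^2,d/m\}\le2^{\,n+n_B-k}.$$
By (1), $(\mathcal E',\mathcal D')$ is an $(n,k,n_B,n)$-QAE.

**Step 4: bound the loss.** The new output satisfies
$$\rho'_\psi\ge\mathcal D_1\mathcal E_1(\psi\psi^\dagger)=\rho_\psi-X_\psi,$$
where
$$X_\psi=(\mathcal D-\mathcal D_1)\mathcal E(\psi\psi^\dagger)+\mathcal D_1(\mathcal E-\mathcal E_1)(\psi\psi^\dagger)\ge0 .$$
The map $\mathcal D_1$ does not increase trace, so (10) and (11) give $\mathbb E\operatorname{Tr}X_\psi\le3\varepsilon$. By Lemma A.1,
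$$T(\rho'_\psi,\psi)\le\lambda_{\max}(\psi\psi^\dagger-\rho_\psi+X_\psi)\le T(\rho_\psi,\psi)+\operatorname{Tr}X_\psi .$$
Averaging gives loss at most $4\varepsilon$. ∎

## F Proof of Proposition 3.10

**Part 1.** Put $p=32\delta^2\le\frac12$. The source emits $|2\rangle$ with probability $p$. Otherwise it emits one of
$$\psi_\pm=\sqrt{1-\delta^2}\,|0\rangle\pm\delta|1\rangle$$
with equal probability. Keeping the span of $|0\rangle$ and $|1\rangle$ shows that $L^\star\le p$.

Another scheme tests whether the input is $|2\rangle$, and outputs $|2\rangle$ or $|0\rangle$ accordingly. Its average infidelity is at most $\delta^2$. An infidelity-optimal pair therefore has infidelity at most $\delta^2/p=1/32$ on $|2\rangle$.

Let $T_+,T_-,T_2$ be the trace-distance errors of such a pair. The inequality $T(\rho,\psi)^2\le1-\langle\psi,\rho\psi\rangle$ [Fuchs and van de Graaf, 1999] gives $T_2^2\le1/32$.

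Apply Proposition C.1 with $m=2$, $j=0$ and weights $\frac12,\frac12,\delta^2$. The operator $\sum_xw_x\psi_x\psi_x^\dagger$ has nonzero eigenvalues $1-\delta^2,\delta^2,\delta^2$, and $C_0<4$. Hence
$$\delta^2\le16\Bigl(\frac{T_+^2+T_-^2}2+\frac{\delta^2}{32}\Bigr).$$
It follows that $T_++T_-\ge\delta/4$. The loss is at least $\frac{1-p}2\cdot\frac\delta4\ge\frac\delta{16}$.

**Part 2.** Use the phase source on $X=\{-1,0,1\}\subset\mathbb Z$ given by
$$\psi_\theta=\sqrt{1-\delta^2}\,|0\rangle+\delta\chi_\theta,\qquad\chi_\theta=\frac{e^{i\theta}|1\rangle+e^{-i\theta}|{-1}\rangle}{\sqrt2}.$$
Here $\sum_tf_t^{-2}\le5/\delta^2$, so Lemma B.2 gives $W(2)\ge\delta/\sqrt5$.

A visible encoder sends $(|0\rangle+e^{i\theta}|1\rangle)/\sqrt2$. The decoder performs the covariant phase measurement, whose outcome $\varphi$ has density $(1+\cos(\varphi-\theta))/2\pi$. It then prepares $\sqrt{1-4\delta^2}\,|0\rangle+2\delta\chi_\varphi$.

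Since $\mathbb E[\chi_\varphi\mid\theta]=\chi_\theta/2$, the output is
$$|0\rangle\langle0|+\delta\bigl(\chi_\theta\langle0|+|0\rangle\chi_\theta^\dagger\bigr)+O(\delta^2),$$
uniformly in $\theta$. The state $\psi_\theta\psi_\theta^\dagger$ has the same expansion, so the loss is $O(\delta^2)$. ∎
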